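# Real-Time Multiversion Garbage Collection with Optimal Snapshot Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast old versions can be read in a multiversion memory shared by $P$ processes, each holding at most one snapshot. We give a deterministic, linearizable, wait-free implementation in which updating a word and taking a snapshot cost $O(1)$ steps in the worst case, garbage collection included. Reading a word from a snapshot of any age costs $O(\lambda)$ steps in the worst case, where $\lambda=\log(2+\log_w P)=O(\log\log P)$ and $w$ is the word size. The best previous bound was $O(\log P)$. The space is $O(m+\Delta+P^2\log P)$ words, where $m$ is the size of the memory and $\Delta$ is the peak total number of differences between consecutive open snapshots. The algorithm uses single-word CAS and fetch-and-add, and assumes that a word can hold a constant number of operation counters.

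The read time is optimal. A deterministic implementation needs $\Omega(\lambda)$ steps per read if it has fast updates and snapshots, whatever its space. It also needs them if it has near-linear space, whatever its update time.

## 1 Introduction

A multiversion system lets a long query work on a frozen view of shared data while updates continue. The query takes a timestamp, updates keep the values they overwrite, and each access by the query selects the value that was current at its timestamp. This service has three costs: the time added to updates, the time to find an old value, and the memory that old values occupy.

Ben-David, Blelloch, Fatourou, Ruppert, Sun and Wei [6] showed that the first and third costs can be small together. Their multiversion garbage collector takes constant amortized expected time per version. Its space is proportional to the peak number of needed versions, plus a term that depends on the number $P$ of processes and grows with the length of the execution. However, a query still walks along a version list, and a single update can take $\Theta(P\log P)$ steps. Bashari, Chan and Woelfel [4] bound the second cost. Their reads take $O(\log P)$ steps and their updates $O(1)$, but they use $O(P\log P)$ space for every word, whether or not its old versions are needed. This leaves open whether multiversioning can have constant overhead in all three respects, and what the true overhead is if it cannot.

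We answer this question for deterministic algorithms on $w$-bit words. Let
$$\lambda=\log(2+\log_w P).$$
We give a wait-free multiversion memory in which a read from a snapshot takes $O(\lambda)$ steps and every other operation takes $O(1)$ steps. These bounds hold for each operation and include all reclamation work. An update may be any read-modify-write instruction on one word. The algorithm uses CAS and fetch-and-add, and requires $w=\Omega(\log(L+P))$ for executions of $L$ operations.

The algorithm needs no external allocator, and it touches only the first $O(m+\Delta+P^2\log P)$ addresses. Here $m$ is the number of versioned words, and $\Delta$ is the peak total number of differences between consecutive open snapshots. The quantity $\Delta$ never exceeds the peak number $H$ of needed old versions. The table compares the bounds for $m$ words. Taking a snapshot costs $O(1)$ in every row.

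| | Update | Read from a snapshot | Space |
|---|---|---|---|
| [23] | $O(1)$ | linear in the number of later updates to the word | unbounded |
| [6] | $O(1)$ amortized expected | as above, amortized expected | $O(m+H+P^2\log P+P^2\log L)$ |
| [4] | $O(1)$ | $O(\log P)$ | $O(mP\log P)$ |
| This paper | $O(1)$ | $O(\lambda)$ | $O(m+\Delta+P^2\log P)$ |

We also prove that reads need $\Omega(\lambda)$ steps. Fast updates and snapshots force this bound even with unlimited space. Small space forces it even with unlimited update time. So the optimal read time is $\Theta(\log\log P)$ for words of polylogarithmic size, and constant overhead in all three respects is possible exactly when $P\le w^{O(1)}$.

The algorithm has two main components. The first is a *ledger*, which replaces the version list. Timestamps grow without bound, but at most $P$ of the past ones can still be queried. We let the clock publish, every $P$ ticks, an order-preserving map from the relevant timestamps to $O(P)$ labels. Different parts of a ledger are indexed under different maps, and a reader can compute its own label under any of them in constant time. Integer search on the labels then gives a bound independent of $m$ and of the age of the snapshot.

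The second component is a wait-free copying collector. It never unlinks or frees an individual version. It copies what the open snapshots need and reuses whole regions, even if stalled processes still point into them. Tags make the late writes of such processes harmless, and the collector finishes their reads before it reuses their memory.

The constants in our bounds are large, and we make no claim of practical efficiency. We also do not claim that the additive term $P^2\log P$ is optimal. The concurrent algorithm is analyzed in Appendices A and B.

## 2 Related Work

**Garbage Collection.** Lu and Scott [17] and Böttcher et al. [9] remove intermediate versions by comparing version lists with the active timestamps, which gives $O(mP)$ space. Ben-David et al. [6] obtain their bounds with a range-tracking object and a doubly-linked list. Wei, Blelloch, Fatourou and Ruppert [24] simplify the list at the price of weaker time bounds. One of their schemes shares a sorted copy of the announced timestamps together with a threshold. Our *census* is such a copy, extended with a table of positions and a guarantee of freshness. Paying for copying with a fixed amount of work per operation comes from real-time collectors [2, 7]. Our method of dividing this work among crash-prone processes belongs to the Write-All family [1, 16].

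**Snapshots.** Wei et al. [23] give constant-time snapshots of CAS objects using version lists. Bashari and Woelfel [5] obtain $O(\log P)$ updates and reads for single-writer components. MemSnap [15] supports arbitrary read-modify-write components in constant time, with a single scanner. Bashari, Chan and Woelfel [4] allow concurrent scanners, with the bounds in the table. As in these last two algorithms, we apply an instruction directly to a word and record the word's values separately. We use the double-refresh argument [14] and cooperative execution of recorded writes [3]. Our ordinary reads write to shared memory. Sulimany, Cory and Petrank [22] show that this is unavoidable for a broad class of snapshot algorithms.

**Persistence and Integer Search.** Sequential linked structures of bounded in-degree can be made persistent with constant amortized overhead [11]. For sequential arrays, Dietz [10] and Straka [21] obtain doubly logarithmic bounds in the size of the array or of its history. Straka also derives a lower bound from predecessor search. Our lower bound is a reduction of the same kind, arranged to use only $P$ snapshots, and its strength comes from the theorem of Pătraşcu and Thorup [19]. The ledger uses Willard's search on prefixes [25], dynamic fusion nodes [20], deterministic dictionaries [13] and background rebuilding [18].

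## 3 Preliminaries

There are $P$ asynchronous processes, any of which may crash. They run on a word RAM with the usual arithmetic and bitwise instructions. They access shared words by read, write, CAS and fetch-and-add. We count local steps and local memory as well as shared ones. Programs may use $O(1)$ constants that depend on $w$ and $P$. Initially, all but $O(P^2)$ words are zero. By adding idle processes, we take $P\ge2$ to be a power of two.

**Assumption 1.** Every execution satisfies $w\ge c_0\log(L+P)$, where $L$ is its number of operations and $c_0$ is a sufficiently large absolute constant.

**Definition 2 (Multiversion Memory).** A multiversion memory stores an array of words, initially empty, and at most one *open snapshot* per process. It has five operations.

- `extend()` adds a word with value 0 and returns its index.
- `apply(x,op)` applies a single-word instruction `op` to the existing word $x$ and returns the response. Reads and writes are special cases.
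- `takeSnapshot()` opens a snapshot of the array for a caller that has none.
- `readVersion(x)` returns the value of the existing word $x$ in the caller's open snapshot. Words added after the snapshot have value 0 in it.
- `release()` closes the caller's snapshot.

Fix a linearization of a finite execution, and let $m$ be the final length of the array. At any point, list the open snapshots $S_1,\dots,S_k$ from oldest to newest, and count the pairs $(x,j)$ with $S_j[x]\ne S_{j+1}[x]$. Let $\Delta$ be the maximum of this count. Each pair identifies a different overwritten version that an open snapshot needs. Hence $\Delta\le H$ and $\Delta\le mP$.

**Tools.** The upper bound uses three published results.

- *Destination objects* [8]. These are single-writer words with an additional operation `swcopy`, which atomically copies a shared word into the object. With $O(P)$ threads, $P$ such objects can be implemented from CAS in $O(P^2)$ space and $O(1)$ steps per operation.
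- *Fusion nodes* [20, Section 3]. For some $k=\Theta(w^{1/4})$, a set of at most $k$ keys can be stored as an array of the keys and a *sketch* of $O(1)$ words. Insertion and rank queries take $O(1)$ steps. An insertion changes the sketch and fills the next unused array entry.
- *Dictionaries* [13]. A static dictionary on $n$ one-word keys, with $O(1)$ lookup time, can be built deterministically in $O(n\log n)$ steps and $O(n)$ space.

## 4 Searching the Versions of a Word

A shared clock $T$ starts at 0 and grows by increments. Process $p$ *holds* timestamp $s$ while its destination object `Ann[p]` contains $s$.

The past of a word is a sequence $\sigma$ of *records* $(t,v)$ with nondecreasing timestamps. A record says that the word had value $v$ until some moment when the clock was $t$. Let $\sigma(s)$ be the value in the first record whose timestamp exceeds $s$. It is undefined if there is no such record.

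Two sequences are *equivalent at $s$* if they give the same result at $s$, possibly undefined. Replacing a contiguous part of a sequence by an equivalent part preserves equivalence.

### 4.1 Censuses

**Definition 3 (Census).** A census $C$ consists of a *cutoff* $\tau$, a list of $k\le P$ timestamps $s_1<\dots<s_k<\tau$, and a table that maps processes to positions in the list. Its *support*, a set of integers, and the *label* of a timestamp $t$ are
$$U_C=\{s_1,\dots,s_k\}\cup[\tau,\infty),\qquad \ell_C(t)=|\{u\in U_C:u<t\}|.$$

For every $t$ and every $s\in U_C$,
$$t>s\iff \ell_C(t)>\ell_C(s).\tag{1}$$
Let $\mathrm{prune}_C(\sigma)$ keep only the first record of each positive label. By (1), it is equivalent to $\sigma$ at every $s\in U_C$.

The algorithm of Section 5 publishes a sequence of censuses, starting with the empty census of cutoff 0. Lemma 12 proves that they have the following properties.

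- **(C1)** The cutoff of the latest census always satisfies $T-2P<\tau\le T$. So under that census, all timestamps up to $T$ have labels below $3P$.
- **(C2)** If $p$ holds $s$ at some time after $C$ is published, then $s\in U_C$, and $\ell_C(s)$ can be computed from $C$, $p$ and $s$ in $O(1)$ steps.
- **(C3)** The support of each census is contained in the support of the preceding one.
- **(C4)** All timestamps listed in a census were held at the moment $T$ reached its cutoff.

**Definition 4 (Ledger).** A ledger stores a sequence $\sigma$ and is accessed through a *handle* of $O(1)$ words.

- `append(t,v)` adds a record with $t\le T$ and produces a new handle. Appends are performed one at a time. An append may fetch the latest census and may reserve blocks of fresh zero cells, each at unit cost.
- `find(p,s)` returns $\sigma(s)$, provided that $p$ holds $s$ at some time after the handle was produced.
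- `digest()` returns a subsequence of $\sigma$ that is equivalent to $\sigma$ on $U_C$. Here $C$ is the census that was latest when the handle was produced.

The ledger is *stable* if the cells that `find` and `digest` read through a handle are never changed after that handle is produced.

### 4.2 An Implementation of the Ledger

We build the ledger in three layers. An append that repeats the last timestamp is ignored, since its record can never be an answer.

We repeatedly use *growable arrays*. When such an array moves into a block, it reserves another block of twice the size. Each append then copies two entries into the larger block, which is therefore ready when the current block fills. Appends take $O(1)$ steps, each cell is written once, and $n$ appends reserve $O(n)$ cells.

**Short lists.** A short list holds $w^{O(1)}$ records and answers `find` in $O(1)$ steps. It has $O(1)$ levels. Each level is a growable array divided into groups of $k=\Theta(w^{1/4})$ entries. Level 0 holds the records. Level $j+1$ holds the last timestamp of each complete group of level $j$. Each entry also stores the fusion sketch of its group up to that entry. An append adds at most one entry per level.

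The top nonempty level is a single group. If $\rho$ timestamps of level $j+1$ are at most $s$, then the corresponding count for level $j$ is $\rho k$ plus the count in group $\rho+1$. So one rank query per level locates the answer.

**Segments.** A segment holds at most $3P$ records and answers `find` in $O(\lambda)$ steps. Its records are divided into *buckets* of $w^3$ records. Each bucket is a short list, and the handles of the full buckets are kept in a growable array. A *level-$j$ block* is a run of $2^j$ full buckets that ends at a multiple of $2^j$.

To index a block, fetch the latest census $C$. Compute, by binary search in its list, the label of the last timestamp of each bucket. By (C1), these labels are strings of $D=O(1+\log_wP)$ digits in base $2^{\lceil\log w\rceil}$. Put all their proper prefixes in a dictionary. For each such prefix $\pi$ and each digit $d$, tabulate the first bucket whose label is at least $\pi d0\cdots0$.

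There are at most $2^jD$ prefixes, and both $D$ and $\log P$ are $O(w)$. The tables can be filled by one scan of the labels per prefix length. So the index takes $O(2^jw^2)$ steps and cells to build.

Suppose the last timestamp of the block exceeds $s$. By (1), the answer lies in the first bucket whose label is at least $y=\ell_C(s)+1$, and (C2) gives $y$ in constant time. Binary search on lengths finds the longest proper prefix $\pi$ of $y$ in the dictionary, in $O(1+\log D)=O(\lambda)$ steps. Let $d$ be the next digit of $y$. Either $\pi d=y$ or no label begins with $\pi d$. In both cases the table entry for $(\pi,d)$ is the required bucket.

Indexes are built in rounds. Round $u$ runs while bucket $u+1$ fills. For each $j$ with $2^j\le u$, it spends $\Theta(w^2)$ steps on the level-$j$ block that ends at bucket $2^j\lfloor u/2^j\rfloor$. A block that ends at bucket $e$ is thus indexed by round $e+2^j-1$. After round $u$, all level-$j$ blocks are indexed up to bucket
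$$e_j=\max\{0,\ (\lfloor (u+1)/2^j\rfloor-1)2^j\}.$$
We have $e_0=u$ and $e_j-e_{j+1}\in\{0,2^j,2^{j+1}\}$. So the first $u$ buckets are partitioned by at most two indexed blocks per level. The round ends by writing a fresh *directory*, which is a short list of these blocks keyed by their last timestamps. There are $O(w)$ levels, so a round takes $O(w^3)$ steps. We spread it over the $w^3$ appends that fill the bucket.

A `find` uses the directory to get the first block whose last timestamp exceeds $s$. It then searches that block and one of its buckets. If there is no such block, it searches the at most two buckets that the directory does not cover.

With $u$ full buckets, each level has reserved $O(uw^2)$ cells. So a segment of $n$ records has reserved $O(n)=O(P)$ cells in all. Its records can be listed in linear time.

**Ledgers.** Divide the records into segments $\sigma_1,\sigma_2,\dots$ of $P$ records each, and let $\Sigma_0$ be empty. While $\sigma_{q+1}$ fills, fetch the latest census $C$ and build a segment that holds
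$$\Sigma_q=\mathrm{prune}_C(\Sigma_{q-1}\sigma_q).$$
By (C1), it has fewer than $3P$ records. The labels are found by merging the records with the list of $C$. This work takes $O(P)$ steps, or $O(1)$ per append.

During this time the handle refers to $\Sigma_{q-1}$, $\sigma_q$ and $\sigma_{q+1}$. A `find` searches them in that order, and `digest` lists them. The prunings are valid for `find` by (C2), and for `digest` by (C3). In every layer, queries read only completed entries and completed indexes, and these are never rewritten. We have proved the following.

**Theorem 5.** Given (C1)–(C3), there is a stable ledger with these worst-case bounds. An `append` takes $O(1)$ steps and a `find` takes $O(\lambda)$ steps. After $n$ appends, a `digest` takes $O(1+\min(n,P))$ steps. The first $n$ appends reserve $O(n)$ cells, and each append reserves $O(P)$ cells.

## 5 Maintaining Versions Concurrently

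The execution is divided into *phases* $1,2,\dots$, and a shared word `Phase` holds the current phase number. Each phase has its own *heap* and a constant number of tables, made of cells that initially read as 0. A pointer consists of a phase number and an offset.

A cell is read by `get(c)`. The call `put(c,n,v)` stores $v$ with *stamp* $n\ge1$, unless the cell already has a stamp of at least $n$. A cell that is written only once gets stamp 1.

The memory of phase $i$ *expires* when phase $i+5$ begins. An access to expired memory may *abort*. This immediately ends the enclosing call to `refresh`, `tick` or `search`, which are defined below. Section 6 implements this memory.

### 5.1 Sharing a Sequential Structure

A *machine* is a shared word that points to an immutable *state*. A state contains a sequence number, $O(1)$ words of data, and a list of $O(1)$ heap writes. The null pointer stands for the initial state, whose sequence number is 0. The following routines run a constant-time sequential transition `f` on a machine `X`.

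```
load(X):
  r = X;  S = copy of the state that r points to
  for (c,v) in S.writes: put(c, S.seq, v)
  return (r,S)

step(X,f):
  (r,S) = load(X);  i = current phase number
  run f(S,i), keeping its heap writes in a private list;
      after each of its heap reads, return if X != r
  if f declined: return
  store (S.seq+1, new data, list) in fresh cells of heap i
  CAS(X, r, pointer to these cells)
```

The transition sees its own buffered writes, and the list keeps only the last write to each cell. Blocks reserved by the transition lie in heap $i$. A call to `step` is *successful* if its CAS succeeds.

### 5.2 The Clock

A machine `G` builds the censuses, making one transition per tick.

```
tick():
  t = T
  step(G, decline unless S.seq == t; otherwise make transition t)
  CAS(T, t, t+1)
```

For each $e\ge1$, transitions $eP,\dots,(e+1)P-1$ share the following $O(P)$-step task, which builds the census with cutoff $eP$. The first $P$ transitions do nothing.

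1. Reserve $O(P)$ cells.
2. Read each `Ann[p]`, and keep the timestamps below $eP$.
3. Bucket sort these timestamps by their labels under the preceding census, which are below $2P$.
4. Write the list of distinct timestamps, and the position of each process's timestamp in it.

The last of these transitions *publishes* the census by storing a pointer to it in the data of `G`. The latest census is fetched with `load(G)`.

### 5.3 The Operations

Word $x$ has a shared word `A[x]`, on which instructions act, and a machine `Head[x]`. The machine's data consists of a value `val`, a number `phase`, and two ledger handles `old` and `cur`. Initially both numbers are 0 and both ledgers are empty.

```
refresh(x): step(Head[x], f), where f(S,i) is
  a = A[x];  t = T                        // in this order
  if i > S.phase: S.old = S.cur;  S.cur = empty;  S.phase = i
  append (t, S.val) to S.cur;  S.val = a

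sync(x): refresh(x);  refresh(x)
```

Let $Y_i(x)$ be the sequence of records appended by the successful refreshes of $x$ that read phase number $i$. Let $Y(x)=Y_1(x)Y_2(x)\cdots$. During phase $i$, the collector condenses $Y_1(x)\cdots Y_{i-1}(x)$ into a segment $Z_i(x)$, called an *archive*. A table of phase $i$ points to the archives, and a zero entry denotes an empty archive.

```
search(p,x,s):
  (r,S) = load(Head[x]);  j = S.phase
  run find(p,s) on Z_{j-1}(x), S.old and S.cur, in this order
  return the first defined result

extend():        return fetch-and-add(Size, 1)
apply(x,op):     v = op(A[x]);  sync(x);  return v
takeSnapshot():  Ann[p].swcopy(T);  tick()
release():       Ann[p].write(none)

readVersion(x):
  s = Ann[p].read();  sync(x)
  write the request (fresh id, x, s) to Mail[p][0] and Mail[p][1]
  v = search(p,x,s)
  if search aborted: v = the two half-words now in Mail[p]
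  clear Mail[p][0] and Mail[p][1];  return v
```

In addition, each process owns a *collector thread*, and every operation advances that thread by $\kappa$ steps. The constant $\kappa$ is fixed in Lemma 20. For correctness, we treat the $P$ collector threads as further asynchronous processes.

## 6 Memory Reclamation

### 6.1 Reusing Memory

We interleave a constant number of unbounded arrays in the address space. The heap and tables of phase $g$ use the same arrays as those of phase $g+5$.

A cell occupies two words. Each contains half of the value and a *tag* (phase, stamp). Tags are ordered lexicographically. For a cell of phase $g$, each of its words is accessed as follows.

```
get:  z = word;  abort if current phase >= g+5
      return (z.phase == g ? z.half : 0)

put:  repeat twice:
        z = word;  abort if current phase >= g+5
        if z.tag >= (g,n): return
        CAS(word, z, (g, n, half of v))
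```

For a value $v$ that fits in half a word, `propose(c,v)` performs `put(c,1,v)` and returns `get(c)`. All proposals to one cell return the same proposed value, unless they abort.

Heap cells are distributed by a counter `Top`, which is never reset. Along with the number $i$, the word `Phase` holds a value $\mathit{base}_i$ that was read from `Top` during phase $i-1$. We set $\mathit{base}_1=0$. Let $B=\Theta(P)$ bound the number of cells needed by one call to `step` or by one append.

Each thread has a private buffer of heap cells. Before running a transition or an append in heap $i$, it checks that its buffer belongs to heap $i$ and has at least $B$ free cells. If not, it obtains $y$ by adding $2B$ to `Top` with fetch-and-add, and then aborts if heap $i$ has expired. Its new buffer consists of the $2B$ cells starting at offset $y-\mathit{base}_i$.

A call to `step` takes the cells for its new state first, and then the blocks for its transition. If the call is unsuccessful, those blocks have not been written, and they go back into the buffer. The cells of a state are never given back.

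### 6.2 The Collector

The collector threads divide their work into $J=P\log P$ jobs. Thread $p\in\{0,\dots,P-1\}$ takes part as follows. Each use of `doAll` has its own `Seat` and `Done` cells in the tables of the phase.

```
doAll:
  list = (1,...,J)
  for r = 0,...,log P:
    for k in list:
      if propose(Seat[k][r][p mod 2^r], p) == p:
        run job k;  put(Done[k], 1, 1)
    delete from list every k with get(Done[k]) == 1
```

A collector thread repeatedly reads the phase number $i$ and runs *pass $i$*. It rereads `Phase` every $O(1)$ steps, between calls to the constant-time routines above, and also before it uses a state loaded from a head. If the phase has changed, or if an access aborts, it abandons the pass.

Pass $i$ has the following stages. By convention, $Y_0(x)$ and $Z_0(x)$ are empty, and $C_{-1}$ and $C_0$ are the initial census, with cutoffs $\tau_{-1}=\tau_0=0$.

1. **Seal.** Propose the current value of `Size`, and let $m_i$ be the agreed value. Divide the words $x<m_i$ into $J$ ranges of at most $\lceil m_i/J\rceil$ words, and run `doAll` with one job per range. For each $x$ in its range, a job calls `sync(x)` and computes the weight
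$$\omega(x)=1+|Z_{i-1}(x)|+\min(|Y_{i-1}(x)|,P).$$
Handles store these lengths, and `old` now holds $Y_{i-1}(x)$. The job writes the running sums of the weights in its range to a table.

2. **Choose a census.** Call `tick` $2P$ times, and then propose the latest census. Let $C_i$ be the agreed census and $\tau_i$ its cutoff.

3. **Tabulate labels.** Use `doAll` to write $\ell_{C_i}(t)$ to entry $t-\tau_{i-2}$ of a table, for all $t\in[\tau_{i-2},\tau_i]$. Each job merges an equal share of this interval with the list of $C_i$.

4. **Copy.** Privately compute the prefix sums of the $J$ range totals, and let $W$ be the total weight. If $W>0$, run `doAll`. Job $k$ handles the words $x$ for which $\sum_{y<x}\omega(y)$ lies in $[(k-1)\lceil W/J\rceil,\ k\lceil W/J\rceil)$. For each such word, it computes
$$\mathrm{prune}_{C_i}\big(Z_{i-1}(x)\cdot\mathrm{digest}(Y_{i-1}(x))\big)$$
and keeps only the last record of each run of equal values. The result is $Z_i(x)$. The job stores it as a segment in heap $i$, with each record's label under $C_i$ attached, and stamps its writes with a private counter. It then proposes a pointer to the segment's handle as the table entry for $x$.

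5. **Help.** Read each word `Mail[p][h]`. If it holds a request for $(x,s)$, run `search(p,x,s)`. Reread the word just after the search loads the head, and stop the search if the word has changed. Otherwise, use CAS to replace the request with half $h$ of the result.

6. **Advance.** Read `Top`, and use CAS to change `Phase` from $(i,\mathit{base}_i)$ to $(i+1,\text{the value read})$.

### 6.3 Properties of the Implementation

**Theorem 6.** Under Assumption 1, the algorithm is a linearizable implementation of a multiversion memory.

The main concern is memory that expires while it is in use. We show that a call can abort only after a whole phase has passed during it. By then, the collector has done the call's work.

**Theorem 7.** Under Assumption 1, `readVersion` takes $O(\lambda)$ steps and every other operation takes $O(1)$ steps, in the worst case. Every finite execution accesses only the first $O(m+\Delta+P^2\log P)$ words of memory, where $\Delta$ refers to the linearization given for Theorem 6.

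The work of a pass is linear in the retained data and in the number of operations in three consecutive phases, plus $O(P^2\log P)$. Each operation contributes $\kappa$ steps of this work. A large enough $\kappa$ therefore keeps every phase short, and a short phase allocates little memory.

## 7 A Matching Lower Bound

Write $\lg z=\lceil\log(z+2)\rceil$. Pătraşcu and Thorup [19] consider deterministic predecessor queries on $n$ keys of $d$ bits, stored in $S\ge n$ cells of $w\ge d$ bits. With $a=\lg(S/n)+\lg w$, they prove that the worst-case number of probes is at least a constant times
$$\min\left\{\log_w n,\ \ \lg\frac{d-\lg n}{a},\ \ \frac{\lg\frac da}{\lg\left(\frac a{\lg n}\lg\frac da\right)},\ \ \frac{\lg\frac da}{\lg\left(\lg\frac da\big/\lg\frac{\lg n}{a}\right)}\right\}.\tag{2}$$

**Theorem 8.** Fix an integer $c\ge1$, and let $w\ge c'\log P$ for a sufficiently large $c'$ that depends on $c$. Consider a deterministic multiversion memory built from arbitrary single-word instructions. Suppose it is correct in all sequential executions that satisfy Assumption 1, and that one of the following holds in all these executions.

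1. An execution with $R$ calls to `readVersion` and $U$ other operations takes at most $w^cU+qR$ steps.
2. Each `readVersion` takes at most $q$ steps, and at most $w^c(m+\Delta+P^c)$ distinct words are written.

Then $q=\Omega(\lambda)$.

*Proof.* Let $n=P^c$. View a key of $d=(c+1)\log P$ bits as a pair $(x,s)$ with $0\le x<n$ and $0\le s<P$, ordered lexicographically. Let $K$ be a set of $n$ keys.

Create $n$ words. Then do the following for $s=0,\dots,P-1$. For each $x$ such that $s=0$ or $(x,s)\in K$, write into word $x$ the largest key of $K$ that is at most $(x,s)$, or a special value if there is none. Then let process $s$ take a snapshot.

Now `readVersion(x)` by process $s$ returns the predecessor of $(x,s)$ in $K$. The execution has $U=O(n)$ operations, $m=n$ and $\Delta\le n$.

In case 1, continue the execution by running a read that takes more than $2q$ steps, for as long as one exists. If $R$ such reads take $E$ steps in total, then $E\le w^cU+qR\le w^cU+E/2$. So this stops within $O(nw^c)$ steps.

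In both cases we reach a configuration in which every read takes at most $2q$ steps. It differs from the initial configuration in $O(nw^c)$ words, including local memory and registers. Store these words in a static hash table with linear space and $O(1)$ probes per lookup [12]. The initial configuration does not depend on $K$. So a cell-probe algorithm can simulate any one read with $O(q)$ probes, remembering the read's own writes.

We have obtained a predecessor structure with $a=\Theta(\log w)$. Let $X=\log_wP$. If $X$ is bounded by a constant, the claim holds because a read takes at least one step. Otherwise, $d/a$, $(\lg n)/a$ and $(d-\lg n)/a$ are all $\Theta(X)$. The first term of (2) is then $\Theta(X)$, and the other three are $\Theta(\log X)$. ∎

The bound also holds when local steps are free, provided that reads take at most $q$ shared steps and other operations take at most $w^c$, in the worst case. Use $P/2$ readers and a separate writer. A reader's local state is then determined by at most $w^c$ responses, which fit in one cell of $w^{c+1}$ bits. Cells of that size change the terms of (2) only by constant factors.

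## 8 Application to Snapshots and Concurrent Data Structures

An adaptive snapshot object [4, 15] has operations `Click`, `Invoke` and `Observe`. For word-sized components, `Click` releases the caller's snapshot, if any, and takes a new one. The other two operations are `apply` and `readVersion`. Theorem 7 lowers the cost of `Observe` from $O(\log P)$ to $O(\lambda)$ and keeps the other costs constant. The space is at most $O(mP+P^2\log P)$. The proof of Theorem 8 shows that this cost of `Observe` is optimal.

A whole data structure, including its own allocator, can also be placed in a multiversion memory. Each of its shared instructions becomes a call to `apply`. It may free and reuse nodes without regard to queries, since a snapshot still sees the old contents of every word.

**Corollary 9.** Under Assumption 1, a concurrent algorithm that uses single-word instructions on an array of at most $m$ shared words can be given atomic snapshots of that array. Each of its steps is slowed by a constant factor in the worst case. A read-only query of $Q$ sequential steps runs on a snapshot in $O(Q\lambda)$ steps, regardless of concurrent updates. The space, apart from the algorithm's own local memory, is $O(m+\Delta+P^2\log P)$.

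## A Correctness of the Multiversion Memory

Fix a finite execution. We treat counters as unbounded here, and check at the end of Appendix B that they fit in their fields.

### A.1 Cells, Machines and Censuses

**Lemma 10.** After a `put(c,n,v)` on a cell of phase $g$ returns without aborting, both words of the cell have tags of at least $(g,n)$. A `get` that does not abort reads, in each word, the half-value last stored there for phase $g$, or 0 if there is none.

*Proof.* Every successful CAS increases the tag of its word. A tag of a later phase can appear only after phase $g$ expires. Since `get` checks the phase after reading the word, the second claim follows.

For the first claim, use induction on $n$. When the `put` is called, a `put` has already been completed for every smaller stamp ever used on $c$. This is clear for cells with one writer or one stamp. For a cell of a machine, it holds because state $n'+1$ is installed only after a complete load of state $n'$.

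So every CAS that succeeds during our call writes either a tag of at least $(g,n)$ or a tag of phase at most $g-5$. Suppose that both of our attempts fail and the tag stays below $(g,n)$. Then the word changed after our first read, and changed again after our second read. The thread that made the latter change expected a value that first appeared after our first read. It therefore checked `Phase` after our first read and saw at least $g$. It would have aborted, which is a contradiction. ∎

**Lemma 11.** The successful calls to `step` on a machine perform a sequential run of their transitions. Each of them reads the machine's pointer after the CAS of the preceding one. If a call neither aborts nor declines, then some CAS on the machine succeeds during it. After a `load`, queries through the loaded handles read the same values as in the sequential run, unless they abort.

*Proof.* Pointers to states are never reused. So the machine does not change between a successful call's read of the pointer and its CAS, and a call that fails a validation or its CAS has seen a change.

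After state $n$ is loaded, the writes of states $1,\dots,n$ have been applied in order, by Lemma 10. No later write begins while the machine still points to state $n$. Buffers are disjoint, so nothing else writes these cells. Every validated heap read thus agrees with the sequential run. The last claim follows from stability. Published censuses are likewise never rewritten. ∎

In particular, the phase numbers and clock values read by consecutive successful calls on a machine never decrease.

**Lemma 12.** Properties (C1)–(C4) hold. Moreover, $T$ increases during every completed `tick` that does not abort.

*Proof.* We claim that the sequence number of `G` is always $T$ or $T+1$. Transition $t$ is made only by a thread that has read $T=t$. A thread that reaches `CAS(T,t,t+1)` has either loaded a sequence number above $t$, or loaded $t$ and then overlapped a successful CAS on `G`. This proves the claim. After that CAS, $T>t$.

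It follows that the successful transition $t$ runs entirely while $T=t$. When the sequence number is $n$, the latest cutoff is $\max\{0,(\lfloor n/P\rfloor-1)P\}$. This gives (C1).

We prove the other properties by induction on the censuses. The construction of a census $C$ with cutoff $\tau$ reads the announcements after the preceding census is published. By (C2) for that census, the sort is correct and every listed timestamp lies in the preceding support. This gives (C3).

These reads also occur after $T$ reaches $\tau$. An announcement below $\tau$ was copied from $T$ before that moment. This gives (C4).

Finally, suppose $p$ holds $s$ after $C$ is published. If $s\ge\tau$, then its label is $k+s-\tau$, where $k$ is the length of the list. If $s<\tau$, then $p$ held $s$ throughout the construction. So $s$ is listed, and the position stored for $p$ gives its label. This gives (C2). ∎

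### A.2 Progress of the Collector

**Lemma 13.** When any thread returns from an instance of `doAll`, every job has been completed. Over all threads, at most $3J$ job runs are started. Each thread takes $O(J)$ other steps.

*Proof.* In round $r$, group the threads into classes by their residues modulo $2^r$. Consider the first moment at which a member of a given class finishes the inner loop of round $r$.

Any job not yet marked done was on that thread's list. So the job's seat for this round and class has been won by another member of the class, who has not finished it. A thread has at most one such job. Hence fewer than $P/2^r$ jobs are unmarked at this moment. For $r=\log P$, this proves the first claim.

Every member of the class filters its list after this moment, so its next list contains only these jobs. In round $r+1$, each of them has two seats available to members of the class. Summing over the $2^r$ classes gives at most $2P$ runs in that round. Round 0 has at most $J$ runs, so the total is at most $J+2P\log P=3J$. The lists of one thread have total length at most $J+2P$. ∎

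**Lemma 14.** The following hold for every phase $i$.

(a) From the start of phase $i$ onward, every non-null head has `phase` at least $i-1$.

(b) From the start of phase $i$ onward, the state of `G`, the latest census and the census under construction use only heaps numbered at least $i-1$.

(c) Pass $i$, and every call to `refresh`, `tick` or `search` that begins in phase $i$, access only memory of phases at least $i-3$. So they cannot abort before phase $i+1$ ends.

*Proof.* We use induction on $i$. Claims (a) and (b) are trivial for $i=1$.

For (c), a state loaded from a head has `phase` $j\ge i-1$. That state, its ledgers and the archive $Z_{j-1}(x)$ lie in memory of phases at least $i-2$. They were built after phase $i-2$ began, so by (b) their censuses lie in heaps numbered at least $i-3$. The same bounds cover $Z_{i-1}$, $C_{i-1}$ and $C_{i-2}$, which pass $i$ reads. The memory of phase $i-3$ expires when phase $i+2$ begins.

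Now suppose phase $i$ ends. The thread that ends it ran a whole pass within the phase. By Lemma 13, every job of that pass was completed within the phase. By (c), none of this work aborted.

So for each $x<m_i$, two consecutive calls to `refresh(x)` were completed within phase $i$. By Lemma 11, two CAS steps on `Head[x]` succeeded during these calls. The later one belongs to a call that read the phase after the earlier one. Hence the head has `phase` $i$ by the end of the Seal stage. A word $x\ge m_i$ was created after phase $i$ began, so every refresh of it reads a phase number of at least $i$. This proves (a) for $i+1$.

Consider any thread that completes stage 2 within phase $i$, and let $t_0$ be the value of $T$ when it finished the Seal stage. Its $2P$ ticks raise $T$ to at least $t_0+2P$. By (C1), the census it proposes has a cutoff $\tau>t_0$. The first transition of that census ran while $T=\tau$, and so after phase $i$ began. That transition and all later ones allocate in heaps numbered at least $i$. This proves (b) for $i+1$. ∎

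We record two consequences. First, by (a), a head that moves to phase $j$ was null or in phase $j-1$. So its ledger `old` holds exactly $Y_{j-1}(x)$.

Second, apply the last paragraph of the proof to the thread whose census is chosen. All sequences $Y_j(x)$ with $j<i$ are complete when that thread finishes the Seal stage. Therefore:

> $(\ast)$ The cutoff $\tau_i$ exceeds the value of $T$ at the start of phase $i$, and it exceeds every timestamp in $Y_1(x)\cdots Y_{i-1}(x)$. The census $C_i$ is published after these sequences are complete.

**Lemma 15.** The clock increases during every completed `tick`, even one that aborts. During every completed `sync(x)`, some successful refresh of $x$ performs all its reads and its CAS.

*Proof.* By Lemma 14, an aborted call that began in phase $i$ contains all of phase $i+1$. During that phase $T$ increases. Also, `Head[x]` changes, because $x<m_{i+1}$. Lemmas 11 and 12 give the same conclusions for calls that do not abort.

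So two CAS steps on `Head[x]` succeed during `sync(x)`. The refresh that performs the later one reads the head after the earlier one. ∎

### A.3 Linearizability

**Lemma 16.** The archive $Z_i(x)$ has at most $P$ records, and it is equivalent to $Y_1(x)\cdots Y_{i-1}(x)$ on $U_{C_i}$. After $O(P)$ steps of preparation, a Copy job builds each of its archives in $O(\omega(x))$ steps.

*Proof.* For $x\ge m_i$, both sequences are empty. For $x<m_i$, use induction on $i$. By $(\ast)$ and (C3), the input to the pruning is equivalent to $Y_1(x)\cdots Y_{i-1}(x)$ on $U_{C_i}$. Pruning preserves this. Keeping the last record of each run of equal values changes no answer. All timestamps are below $\tau_i$, so there are at most $P$ positive labels.

For the time bound, it suffices by Section 4.2 to find each label in constant time. A timestamp of $Y_{i-1}(x)$ was read after phase $i-2$ ended, so it is at least $\tau_{i-2}$. Its label is therefore in the table of stage 3.

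A record of $Z_{i-1}(x)$ carries its label $j$ under $C_{i-1}$, and its timestamp is below $\tau_{i-1}$. By (C3), its new label is the number of the first $j$ timestamps listed in $C_{i-1}$ that are also listed in $C_i$. One merge of the two lists tabulates this for all $j$ in $O(P)$ steps. ∎

**Lemma 17.** If a process that holds $s$ completes `readVersion(x)`, then $Y(x)(s)$ is defined and is the value returned.

*Proof.* We have $T>s$ once `takeSnapshot` returns. By Lemma 15, a record with timestamp above $s$ is appended during the reader's `sync`, before it posts its request.

Consider a search for this request that runs to completion. It may be run by the reader or by a helper. The reader holds $s$ at some time after the search loads the head. For a helper, this follows from the second read of the mailbox.

If the loaded state has `phase` $j$, then $Z_{j-1}(x)$ and $C_{j-1}$ were fixed before the load. So the precondition of all three calls to `find` holds, and $s\in U_{C_{j-1}}$ by (C2). By Lemma 16, the three sequences together are equivalent at $s$ to a prefix of $Y(x)$. This prefix contains a timestamp above $s$, so the search returns $Y(x)(s)$.

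Suppose instead that the reader's search aborts. By Lemma 14, a whole phase lies within that search. The thread that ended this phase ran its Help stage within the phase and did not abort. It either found each mailbox word already answered or applied a CAS to it. Request identifiers are unique, so both words now hold the correct halves. ∎

**Proof of Theorem 6.** Number the successful refreshes of $x$ in order. Let the $j$th one read $a_j$ from `A[x]` at time $\alpha_j$, and read $t_j$ from $T$ at time $\beta_j$. By Lemma 11, $\alpha_j<\beta_j<\alpha_{j+1}$. Its record is $(t_j,a_{j-1})$, where $a_0=0$. We choose linearization points as follows.

- An `apply` on $x$ is linearized at $\beta_j$, where $\alpha_j$ is the first of these reads after its instruction. Ties follow the order of the instructions.
- A `takeSnapshot` that announces $s$ is linearized when $T$ changes from $s$ to $s+1$.
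- An `extend` is linearized at its fetch-and-add, a `release` at its write, and a `readVersion` at its response.

Pending operations that have no such point are omitted. By Lemma 15, every completed operation has its point within its interval.

The linearized instructions on $x$ are a prefix of those performed on `A[x]`, in the same order. So their responses are correct, and the abstract value of $x$ from $\beta_j$ to $\beta_{j+1}$ is $a_j$.

The point $\beta_j$ precedes a snapshot with timestamp $s$ exactly when $t_j\le s$. If $j$ is the first index with $t_j>s$, then the snapshot contains $a_{j-1}=Y(x)(s)$. By Lemma 17, this is what `readVersion` returns. ∎

## B Time and Space Bounds

**Lemma 18.** For every $i$, $\sum_x|Z_i(x)|\le m+\Delta$.

*Proof.* Let $s_1<\dots<s_k$ be the list of $C_i$. These timestamps are below $\tau_i$. By (C4), their snapshots are all open just after $T$ reaches $\tau_i$.

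By (1), a record with label $j$ that survives the pruning is the first record with timestamp above $s_j$. By Lemma 16 and the proof of Theorem 6, its value is the value of $x$ in the snapshot with timestamp $s_j$.

Consecutive records of $Z_i(x)$ have different values. So the value of $x$ changes at least $|Z_i(x)|-1$ times along these open snapshots. Summing over $x$ gives the bound. ∎

Let $M=m+\Delta+P^2\log P$. Let $N_i$ be the number of operations that overlap phase $i$. Let $n_i$ be the number of calls to `refresh` or `tick` that overlap it. Both are 0 for $i\le0$. The constants in the next lemma do not depend on $\kappa$.

**Lemma 19.** We have $n_i=O(N_i+M)$. Over all threads, pass $i$ takes $O(M+N_{i-2}+N_{i-1}+N_i)$ steps.

*Proof.* An operation makes at most two of these calls outside its collector thread. By Lemma 13, the Seal stage makes at most $6J\lceil m/J\rceil$ calls. Stage 2 makes at most $2P^2$. Each thread spends $O(1)$ steps of phase $i$ on earlier passes. This bounds $n_i$.

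The clock grows by at most $n_i$ during phase $i$, and $\sum_x|Y_i(x)|\le n_i$. We now bound the cost of the stages. Apart from the jobs, the three uses of `doAll` and the private prefix sums cost $O(PJ)=O(M)$.

*Seal.* There are $O(J)$ job runs, each of $O(1+m/J)$ steps.

*Tabulate labels.* By $(\ast)$ and (C1), $\tau_i-\tau_{i-2}\le n_{i-2}+n_{i-1}+n_i$. There are $O(J)$ job runs, each of $O(P+(\tau_i-\tau_{i-2})/J)$ steps.

*Copy.* By Lemma 18, $W\le2m+\Delta+n_{i-1}$. Each weight is at most $2P+1$, so the words of one job have total weight $O(W/J+P)$. Any prefix sum of the weights is available in constant time. So a job finds its first word by binary search in $O(\log m_i)$ steps, which is $O(m_i/J+\log J)=O(W/J+P)$. By Lemma 16, a job run takes $O(W/J+P)$ steps. There are $O(J)$ runs.

The remaining stages take $O(P\lambda)$ steps per thread. Adding these bounds proves the lemma. ∎

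**Lemma 20.** For a sufficiently large constant $\kappa$, every phase has $N_i\le5M$.

*Proof.* All but at most $2P$ of the operations that overlap phase $i$ start and finish within it. Each of these performs $\kappa$ collector steps. All but $O(P)$ of the collector steps in phase $i$ belong to pass $i$. By Lemma 19, there is an integer $c$, independent of $\kappa$, such that
$$\kappa(N_i-2P)\le c\,(M+N_{i-2}+N_{i-1}+N_i).$$
Take $\kappa=6c$. By induction on $i$,
$$5N_i\le12P+M+N_{i-2}+N_{i-1}\le23M.\qquad∎$$

**Proof of Theorem 7.** Each of `get`, `put`, `load`, `step`, `tick` and `sync` takes $O(1)$ steps, and so does acquiring a buffer. By Section 4.2 and Lemma 11, a `search` takes $O(\lambda)$ steps. The collector adds $O(\kappa)$ steps to each operation. This gives the time bounds.

For the space bound, first count the cells that are permanently taken from buffers of heap $g$.

- States take $O(n_g)$ cells.
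- Ledgers take $O(n_g)$ cells, by Theorem 5.
- Censuses take $O(n_g+P)$ cells, since one is started every $P$ transitions of `G`.
- Archives, including those whose proposals lose, take $O(1)$ cells per step of pass $g$, in total.

By Lemmas 19 and 20, the sum is $O(M)$. Every buffer that a thread obtains for heap $g$, except its last, is at least half used. So the total amount added to `Top` for heap $g$ is $O(M+PB)=O(M)$.

A buffer of heap $g$ is used only if its fetch-and-add precedes phase $g+5$. The value $\mathit{base}_g$ was read during phase $g-1$. Between these two events, `Top` is increased only for heaps $g-1,\dots,g+4$, and by $O(1)$ delayed additions per thread, each of size $2B$. Hence every offset used in heap $g$ is $O(M)$.

The tables of phase $g$ have $O(m+PJ+\tau_g-\tau_{g-2})=O(M)$ entries. The arrays `A` and `Head` have $m$ entries each. The announcements, mailboxes and private memory take $O(P^2+PJ)$ words. So each of the constantly many interleaved arrays is used only in its first $O(M)$ positions.

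Finally, $m\le L$ and $\Delta\le LP$. So all phase numbers, stamps, timestamps, request identifiers, offsets and values of `Top` are polynomial in $L+P$. By Assumption 1, a tag or a pointer fits in half a word, and a request or the contents of `Phase` fit in one word. ∎
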